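# The Resolution Levels at Which a Subsampled Markov Random Field Remains Markovian

Claude

*Autonomous unpublished manuscript*

**Abstract:** Subsampling usually destroys the Markov property of a random field, and multiresolution modeling needs to know when it does not. We consider stationary, strictly positive, finite-state fields with finite-range interactions on $\mathbb Z^d$. We ask for which $k\ge1$ the restriction to $2^k\mathbb Z^d$ is Markovian for some finite neighborhood. For $d\geq2$ we determine all the sets of levels that occur when the weights are rational, or are real and lie in the region of analytic uniqueness, which contains all sufficiently weak interactions. They are exactly the $\Sigma^0_2$ sets of the arithmetical hierarchy. Each of them occurs, for a dense set of parameter values, in a single one-parameter family of arbitrarily weak pair interactions on the 8-neighborhood, with a fixed but large state space. Locality can therefore be lost and recovered according to any computable pattern, and its preservation is undecidable even for one subsampling step. In dimension one, the set of Markovian levels is always eventually periodic.

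**Key-words:** Markov random fields, restriction of a MRF, subsampling, minimal neighborhood, multiresolution analysis, renormalization group, Wang tiles, undecidability

## 1 Introduction

Markov random fields (MRFs) are useful in image analysis because a global distribution can be specified and simulated through local conditional probabilities [7]. A consistent multiresolution algorithm needs the same property for every coarsened version of the field. The simplest coarsening keeps one site in two in each direction. Repeating it produces the dyadic pyramid, whose level $k$ is the restriction of the field to $2^k\mathbb Z^d$.

Locality is easily lost along such a pyramid. Gidas [9] met this difficulty in the renormalization group approach, Lakshmanan and Derin [13] for Gaussian fields, and Jeng [12] for periodic subsampling. Pérez and Heitz [16] gave a common treatment on finite graphs. A restriction is Markovian on the graph that joins two retained sites when they are adjacent or are connected through discarded sites. Under two hypotheses on the marginalized potentials this graph is minimal, and for the usual decimation it is complete. The hypotheses can fail when summation over the discarded sites produces cancellations, and [16] ends by calling for a systematic inventory of the cases in which locality survives.

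Sufficient conditions for the related problem of functions of a MRF are given in [6]. In statistical mechanics the emphasis has been on the weaker Gibbs property. It can be destroyed by decimation at low temperature [5] and restored by further decimation [15].

Here we determine which patterns of preservation and loss are possible. Let $X$ be a stationary, strictly positive, finite-state MRF on $\mathbb Z^d$. Let $\mathcal M(X)$ be the set of levels $k\ge1$ that are Markovian for some finite neighborhood, which may depend on $k$. We prove the following.

- For $d\ge2$, the sets $\mathcal M(X)$ are exactly the $\Sigma_2^0$ sets. This holds among fields with rational weights, at any temperature. It also holds among fields with real weights in the region of analytic uniqueness (Theorem 3). For example, there is a field whose level $k\geq1$ is Markovian if and only if $k$ is prime.
- One planar family realizes all these sets. Its state space is fixed, its interactions are arbitrarily weak site and pair interactions on the 8-neighborhood, and its parameter enters only the site weight. Each set occurs for a dense set of parameters (Theorem 2).
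- The inventory called for in [16] cannot be made effective on the infinite lattice. Given rational weights on an arbitrary finite state space, no algorithm separates the fields that are Markovian on a $5\times5$ window at every level from those whose minimal graph is complete at every level $k\ge1$ (Corollary 2).
- For $d=1$, the set $\mathcal M(X)$ is eventually periodic (Proposition 4).

Several ingredients are classical. Simulating machines by tiles goes back to Wang and Berger [2], and hierarchies of doubling squares are familiar from Robinson [17]. Hochman and Meyerovitch [10] characterized the entropies of multidimensional shifts of finite type in recursion-theoretic terms, and Theorem 3 is a statement of the same kind. The closest undecidability results known to us concern the vanishing of tensor network states [18] and the renormalization flow of quantum ground-state problems [20]. They rely on exact constraints or on zero temperature. Our fields have no forbidden pattern and are arbitrarily close to independent noise.

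The main difficulty is that level $k+1$ is itself a restriction of level $k$. If level $k$ is Markovian and level $k+1$ is not, whatever destroys locality must already be present at level $k$, in exactly local form. One finite translation-invariant interaction has to achieve this at infinitely many levels. The construction that does so, and the resulting closed formula for every level (Theorem 1), are the main new tools.

Section 2 contains the definitions. Section 3 builds a field from a set of tiles and computes all its restrictions. The consequences are drawn in Section 4, and Section 5 discusses the limits of the results. Two auxiliary propositions are proved in the appendices.

## 2 Markov Random Fields on the Dyadic Pyramid

This section fixes the class of fields, states the upper bound on the complexity of their restrictions, and introduces the tiles used later. We write $Q_R=\{s\in\mathbb Z^d:\|s\|_\infty\le R\}$.

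### 2.1 Homogeneous Fields and Their Restrictions

**Definition 1** *Let $\Lambda$ be a finite state space and $F\subset\mathbb Z^d$ a finite set. A* weight *is a map $w:\Lambda^F\to(0,\infty)$. A* Gibbs field *for $w$ is a random field in which the conditional law of each $X_z$, given the other sites, is proportional to the product of the factors $w(x_{s+F})$ that involve $z$. It is* homogeneous *if its law is translation invariant.*

*A weight is* regular *if it has a neighborhood on which the Gibbs field is unique and all cylinder probabilities are real-analytic functions of the weight.*

We use three standard facts.

**(G1)** There is $\delta_F>0$, independent of $\Lambda$, such that every $w$ with $\|w-1\|_\infty<\delta_F$ is regular [4, 11].

**(G2)** A translation-invariant field whose single-site conditional laws are positive and depend on finitely many sites is a homogeneous Gibbs field. For $d=1$, these are the stationary Markov chains of finite order with positive transition probabilities [8, Chs. 1–3].

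**(G3)** A translation-invariant field that has zero specific relative entropy with respect to a homogeneous Gibbs field is a Gibbs field for the same weight [8, Ch. 15].

**Definition 2** Level $k$ *of $X$ is the field $X^{(k)}=(X_{2^ks})_{s\in\mathbb Z^d}$. Its* radius *$r_k(X)$ is the least $R$ such that the conditional law of $X^{(k)}_0$, given the other sites of that level, has a version depending only on the sites of $Q_R$. If there is no such $R$, then $r_k(X)=\infty$. We set*
$$\mathcal M(X)=\{k\ge1: r_k(X)<\infty\}.$$

Every level of a Gibbs field has full support. Hence its single-site conditional law has at most one continuous version. When this version exists, two sites are neighbors in the *minimal graph* if the law at one of them depends on the state of the other, as in [16].

### 2.2 Semicomputability of the Radius

A set $B$ of integers is $\Sigma^0_2$ if, for some decidable relation $\mathcal R$,
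$$k\in B\iff\exists R\ \forall j\ \mathcal R(k,R,j).$$
This class contains all recursively enumerable sets and their complements [19].

A function $\rho$ with values in $\mathbb N\cup\{\infty\}$ is *lower semicomputable* if $\{(k,R):\rho(k)>R\}$ is recursively enumerable. The $\Sigma^0_2$ sets are exactly the sets $\{k:\rho(k)<\infty\}$ with $\rho$ lower semicomputable. Indeed, given $\mathcal R$, one takes for $\rho(k)$ the least witness $R$, and the converse is immediate. There is an effective enumeration $\rho_0,\rho_1,\dots$ of the lower semicomputable functions of $k\ge1$.

**Proposition 1** *Let $X$ be a homogeneous Gibbs field whose weight is rational or regular. Then $k\mapsto r_k(X)$ is lower semicomputable. For rational weights this holds uniformly in the weight.*

The proof is in Appendix B. No computability assumption is made on a regular weight.

### 2.3 Tile Sets

We identify $\mathbb Z^2$ with $\mathbb Z[i]$ and write $\langle\cdot,\cdot\rangle$ for the real scalar product. Let $A=\{\pm1,\pm i\}$ be the axis directions and $D=\{\pm1\pm i\}$ the diagonal directions.

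A *tile* has four sides, indexed by $A$. Each side has a color or is uncolored, and at least one side is colored. The colors of the sides $\pm1$ are never used on the sides $\pm i$.

A *finite tiling* $\omega$ places tiles on a finite subset of $\mathbb Z^2$, subject to one rule: if side $a$ of $\omega_s$ is colored, there is a tile at $s+a$ whose side $-a$ has the same color. A *patch* is a nonempty finite tiling that is connected through colored sides. Every finite tiling is, in a unique way, a disjoint union of patches.

If two patches agree with the same assignment of tiles to sites and have a common site, they are equal. Indeed, each is recovered by following colored sides from that site.

**Definition 3** *A* rectangular tile set *is a finite set $T$ of tiles, with two marks $\alpha,\beta:T\to\{0,1\}$, such that:*

- *every patch is a rectangle whose inner sides are all colored;*
- *up to translation, there is at most one patch of each width.*

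*The* polynomial of a patch *$P$ is*
$$W_P(\xi)=\prod_{\varrho\text{ row of }P}\big(\alpha(\varrho)\,\xi-\beta(\varrho)\big),\tag{1}$$
*where $\alpha(\varrho)$ and $\beta(\varrho)$ are the sums of the marks over the row.*

Such sets are obtained from machines. A *bounded machine* is a deterministic Turing machine that starts on the first of $m\ge2$ blank cells, recognizes the two end cells, and never leaves the tape. Its tape symbols carry two distinguished bits, and some of its states are called *announcing*. It halts or announces only with its head on the first cell. It *announces $(p,q)$* when it is in an announcing state while $p$ cells have the first bit set and $q$ cells have the second bit set.

**Proposition 2** *From a bounded machine one can compute a rectangular tile set with the following properties. There is a patch of width $m$ if and only if the machine halts on $m$ cells. This patch has one row for each configuration of the run. A row in which $(p,q)$ is announced contributes the factor $p\xi-q$ to (1), and every other row contributes $\xi$.*

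The encoding is standard and is given in Appendix A.

## 3 Restrictions of a Field Built from a Tile Set

In this section $T$ is a rectangular tile set, $\theta\in[1,2)$, and $\epsilon>0$ is small. We construct a field whose level $k$ has only interactions of bounded range, apart from one interaction for each patch $P$. The strength of that interaction is proportional to $W_P(2^k\theta)$.

The tiles do not appear as constraints on the field. They appear in the terms of its high-temperature expansion. Around each retained site these terms can build a tower of concentric rings whose sizes double. At level $k$ the retained sites cut every tower at size $2^k$. The ring of size $2^{k-1}$ is the only one that can be joined to the tower of a neighboring retained site, and the joined towers behave as tiles.

### 3.1 Definition of the Field

**Decorated tiles.** A decorated tile $\tau$ is a tile $\bar\tau\in T$ with one of four statuses:

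- *early*, allowed if its right side is colored;
- *$\alpha$-selected*, allowed if $\alpha(\bar\tau)=1$;
- *$\beta$-selected*, allowed if $\beta(\bar\tau)=1$;
- *late*, allowed if its left side is colored.

A bit is appended to the colors of the left and right sides. The left bit is $1$ exactly for late tiles, and the right bit is $0$ exactly for early tiles. Decorating a patch so that the colors still match therefore amounts to selecting one mark in each row.

Let $(\zeta(\tau),\lambda(\tau))$ be $(\theta,2)$ if $\tau$ is $\alpha$-selected, $(-1,1)$ if it is $\beta$-selected, and $(1,1)$ otherwise. Then
$$\sum_{\omega\text{ decoration of }P}\ \prod_{s\in P}\zeta(\omega_s)\lambda(\omega_s)^k=W_P(2^k\theta).\tag{2}$$

**Channels.** For $a\in A$ and $b\in D$, write $a\sim b$ if $\langle a,b\rangle=1$. Each $a$ is related to two diagonal directions, and each $b$ to two axis directions. A *channel* $c$ has a step $v_c\in A\cup D$ and a finite set of messages. In the table, $\tau$ ranges over decorated tiles and $f\in\{0,1\}$ is a *flag*.

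| Channel | Step | Messages |
|---|---|---|
| rail $R_u$, $u\in A\cup D$ | $u$ | a single one |
| transfer channel $(a,b)$, $a\sim b$ | $b-a$ | $\tau$ |
| transfer channel $(b,a)$, $a\sim b$ | $2a-b$ | $(\tau,f)$ |
| seed channel $S_a$, $a\in A$ | $ia-a$ | $(\tau,f)$ |
| probe $\Pi$ | $-1$ | $t\in T$ |

**States.** A state $x\in\Lambda$ consists of a *label* $\ell\in T$, a *sign* $\kappa=\pm1$, and the following spins, each with values $\pm1$:

- a spin $\mathrm{out}^{c,\mu}$ for each channel $c$ and message $\mu$;
- a spin $\mathrm{in}^{c,\mu}$ for each channel $c\ne\Pi$ and message $\mu$;
- a spin for each color of the decorated tiles.

All combinations are allowed. For the probe we define $\mathrm{in}^{\Pi,t}(x)=\kappa\,\mathbf 1[\ell=t]$.

**Elements.** An element has *inputs* and *outputs*, each of which is a channel together with a message. It may also carry a color. The elements are the following.

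1. A *relay*, for each rail or transfer channel $c$ and each message $\mu$. It has input $\mu$ and output $\mu$ on $c$.

2. A *diagonal gate* of type $b\in D$, for each $(\tau,f)$. It has an input and an output on $R_b$. For both $a\sim b$, it has input $\tau$ on $(a,b)$ and output $(\tau,f)$ on $(b,a)$.

3. Two *axis gates* of type $a\in A$, for each $(\tau,f)$. Both have an input and an output on $R_a$.
   - The *ordinary* gate has input $(\tau,f)$ on $(b,a)$ for both $b\sim a$.
   - The *seed* gate has instead input $(\tau,f)$ on $S_{-ia}$ and output $(\tau,f)$ on $S_a$. If $a=1$, it also has output $\bar\tau$ on $\Pi$.

   If $f=0$, either gate also has output $\tau$ on $(a,b)$ for both $b\sim a$. If $f=1$, it has no such outputs, and it carries the color of side $a$ of $\tau$ when that side is colored.

The *monomial* $m_g(x)$ of an element $g$ is the product of the spins of its inputs, its outputs and its color. Its *coefficient* $e_g$ is $\epsilon$, with two exceptions. It is $\epsilon\lambda(\tau)$ for an ordinary axis gate of type $1$, and $\epsilon\zeta(\tau)\lambda(\tau)$ for a seed gate of type $1$.

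A set of elements is *admissible* if no channel occurs twice among its inputs or twice among its outputs. Because of the rails, an admissible set contains at most one gate of each type.

**Weights.** Put
$$\phi(x)=\sum_{N\text{ admissible}}\ \prod_{g\in N}e_g\,m_g(x),\qquad \psi_c(x,x')=1+\epsilon\sum_\mu \mathrm{out}^{c,\mu}(x)\,\mathrm{in}^{c,\mu}(x').\tag{3}$$
The weight is $w(x_{Q_1})=\phi(x_0)\prod_c\psi_c(x_0,x_{v_c})$. It is a product of site and pair factors on the 8-neighborhood, and it is rational when $\epsilon$ and $\theta$ are. Only $\phi$ depends on $\theta$, and it does so affinely.

As $\epsilon\to0$, all factors tend to $1$, uniformly in $\theta$. For small $\epsilon$ they are therefore positive, and $w$ is regular by (G1). We denote its Gibbs field by $X_\theta$.

### 3.2 Summation over the Discarded Sites

Fix $k\ge1$ and put $n=2^k$. The sites of $V=n\mathbb Z^2$ are called *visible*, and the others *hidden*. In a finite box, expand every factor $\psi_c$, and expand $\phi$ at every hidden site. A term of the expansion is a *diagram*, which consists of:

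- finitely many *links* $(z,c,\mu)$, each going from $z$ to $z+v_c$, with at most one link in each *position* $(z,c)$;
- an admissible set of elements at each hidden site, empty for all but finitely many sites.

A diagram is *balanced* if two conditions hold at every hidden site. First, the links that end and start there are exactly the inputs and outputs of its elements, with the same messages. Second, every color is carried by an even number of its gates. In particular, no probe link ends at a hidden site.

Average a term over the states of the hidden sites. If the diagram is not balanced, some hidden spin or sign occurs an odd number of times, and the average is zero. If it is balanced, the average is its *value*: the product of the coefficients of its elements, of one factor $\epsilon$ per link, and of the function $\mathrm{out}^{c,\mu}$ or $\mathrm{in}^{c,\mu}$ at each visible endpoint of a link.

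A *wire* is a maximal chain of links of one channel joined by relays. Its message is constant, and each of its ends is a gate or a visible site. We now describe the pieces from which balanced diagrams are made.

**Towers.** A *ring* of center $s\in V$ and size $h$ consists of four gates. In an *axis ring* there is a gate of type $a$ at $s+ha$ for each $a\in A$. In a *diagonal ring* there is a gate of type $b$ at $s+hb$ for each $b\in D$.

A *tower* of center $s$ and tile $\tau$ consists of the first rings of the sequence
$$\text{axis }1,\quad\text{diagonal }1,\quad\text{axis }2,\quad\text{diagonal }2,\quad\dots,\quad\text{axis }n/2,\quad\text{diagonal }n/2.\tag{4}$$
All its gates have tile $\tau$, and only the first ring is made of seed gates. The tower also contains:

- the four seed links, and the probe link from $s+1$ to $s$;
- a wire of $h$ links on each transfer output of each gate of size $h$;
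- the whole rail from $s$ to $s+nu$, for each type $u$ that occurs.

The identities
$$ha+h(b-a)=hb,\qquad hb+h(2a-b)=2ha\tag{5}$$
show that the wires leaving a ring arrive at the next one. They draw a square, the diamond circumscribed about it, the square circumscribed about that diamond, and so on.

Towers are of two kinds.

- A *closed* tower stops at the axis ring of size $n/2$. This ring, and the preceding one if there is one, have flag $1$. All other flags are $0$.
- An *open* tower contains all the rings (4). The four flags of its last ring are arbitrary, and all other flags are $0$. Its last wires end at the visible sites $s+na$.

For each $\tau$ there are one closed tower and sixteen open towers.

**Clusters.** A *free wire* is a wire on a rail or transfer channel $c$ that goes from a visible site $z$ to $z+nv_c$. On a rail or a channel $(a,b)$, its *owner* is $z$. On a channel $(b,a)$, its owner is the site $s$ such that the wire ends at $s+na$. It then starts at $s+n(b-a)$.

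A *cluster at $s$* consists of at most one tower of center $s$ and of some free wires owned by $s$, with no link position used twice. Thus there is at most one free wire per channel. There is none on a rail used by the tower, and none on a channel $(b,a)$ if the tower is open. A cluster at $s$ lies in $s+[-n,n]^2$.

**Proposition 3** *The balanced diagrams are exactly the unions of one cluster at each $s\in V$, all but finitely many being empty, such that the tiles of the closed towers form a finite tiling of $V\simeq\mathbb Z^2$ by decorated tiles. The decomposition into clusters is unique.*

**Proof.** Consider a balanced diagram. All congruences are modulo $n$.

*Step 1: centers and sizes.* An element has an input on $R_u$ if and only if it has an output on $R_u$. Since the diagram is finite, the rail through a gate of type $u$ continues in both directions until it meets visible sites. The gate therefore lies at $s+hu$, with $s\in V$ and $0<h<n$, and the rail is present from $s$ to $s+nu$. We call $s$ the center of the gate and $h$ its size.

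*Step 2: transfer wires.* Let $a\sim b$. The function $\langle z,a\rangle$ is constant along a wire of $(a,b)$, and $\langle z,b\rangle$ is constant along a wire of $(b,a)$. The pair $(\langle z,a\rangle,\langle z,b\rangle)$ is congruent to

- $(0,0)$ at a visible site;
- $(h,h)$ at a gate of type $a$ and size $h$;
- $(h,2h)$ at a gate of type $b$ and size $h$.

Two facts follow.

**(W1)** A wire of $(a,b)$ with a gate at one end has a gate of the same size at the other end.

**(W2)** A wire of $(b,a)$ that ends at a gate of size $h$ starts at a gate of size $h'$ with $2h'\equiv h$. A wire of $(b,a)$ that starts at a gate of size $h'$ ends at a gate if $h'\ne n/2$, and at a visible site if $h'=n/2$.

*Step 3: all sizes are powers of two.* Take a seed gate of type $a$ at $z=s+ha$. Its output link on $S_a$ ends at $z'=z+ia-a$, and $\langle z',ia\rangle\equiv1$. So $z'$ is hidden, and it carries a seed gate of type $ia$, of size $1$, with the same tile and flag.

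Four such steps bring us back to the gate of type $a$ at $z$. Hence $h=1$, and the four gates form a ring. In particular, every seed gate has size $1$.

By (W2), an ordinary axis gate has even size $h$. By (W2) and (W1), there is then an axis gate of size $h'$ with $2h'\equiv h$. Since $0<h<n=2^k$, the 2-adic valuation of $h'$ is one less than that of $h$. By induction on this valuation, $h'$ is a power of two, and so $h=2h'$.

Thus every axis gate has size in $\{1,2,4,\dots,n/2\}$. By (W1), so does every diagonal gate. Each gate therefore belongs to one of the generations listed in (4).

*Step 4: gates form rings.* Call a gate *emitting* if it has transfer outputs. We show by induction that each generation is a union of rings, with one tile in each ring and one flag in each axis ring. Step 3 gives this for the first generation.

Suppose that it holds for a generation of size $h$, other than the last. Let $\mathcal S$ be the set of centers of its emitting rings. Fix a type $u$ of the next generation, and let $\mathcal S_u$ be the set of centers of the gates of type $u$ in that generation.

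These gates have inputs on two transfer channels, whose steps $v'$ and $v''$ are linearly independent. By (W1), (W2) and Step 3, the wires of the first channel define a bijection $\pi':\mathcal S\to\mathcal S_u$. Suppose that the wire leaving the ring of center $s$ has $l_s\ge1$ links. Then (5) gives
$$\pi'(s)=s+(l_s-h)\,v'.$$
Both centers are visible, so $n$ divides $l_s-h$. Since $l_s-h>-n$, we obtain $l_s\ge h$. Summation over $\mathcal S$ gives
$$\sum_{s\in\mathcal S_u}s-\sum_{s\in\mathcal S}s=N'v',\qquad N'=\sum_{s\in\mathcal S}(l_s-h).$$
The second channel shows that the same vector equals $N''v''$ for some integer $N''$. By independence, $N'=N''=0$. Each of these sums has nonnegative terms, so every wire has exactly $h$ links, and both bijections are the identity.

The next generation therefore consists of one ring for each center in $\mathcal S$, and this ring has the same tile as its predecessor. If it is an axis ring, its gate of type $a$ has the same flag as the preceding gates of types $b\sim a$. The graph of $\sim$ is an 8-cycle, so all eight flags agree. This completes the induction.

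By (W2), the wires leaving the last generation stop at the first visible site that they meet, which is $s+na$. So the gates of a given center either form an open tower or stop at an axis ring with flag $1$.

*Step 5: closed towers form a tiling.* Suppose that the gates of center $s$ stop at an axis ring of size $h$, with flag $1$ and tile $\tau$. Let $a$ be a colored side of $\tau$; there is at least one.

The gate at $s+ha$ carries the color of that side, so another gate at the same site carries it too. Gates of types $\pm ia$ use other colors, and there is only one gate of type $a$ at the site. The other gate therefore has type $-a$ and flag $1$.

Let $s'$ be its center and $h'$ its size. From $s+ha=s'-h'a$ we get $h+h'\equiv0$. Both sizes are at most $n/2$, so $h=h'=n/2$ and $s'=s+na$. Thus the tower is closed, and each of its colored sides is matched by the adjacent closed tower.

*Step 6: the remaining links.* Every wire attached to a gate now belongs to a tower. Any other wire has two visible ends. It has more than one link because $n\geq2$, so it uses relays, and it is a free wire. This gives the decomposition, which is clearly unique.

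*Step 7: the converse.* For each channel, the possible starting points of the links of a cluster at $0$ are pairwise incongruent modulo $V$:

- On a rail, they are $n$ consecutive points of a line.
- On $(a,b)$, they lie on the lines $\langle z,a\rangle=0,1,2,4,\dots,n/2$, within a run of at most $n$ consecutive points on each.
- On $(b,a)$, they lie on the lines $\langle z,b\rangle=2,4,\dots,n$, again within a run of at most $n$ consecutive points on each.
- On a seed channel or the probe, there is a single point.

Clusters at different sites therefore never use the same link position. Hence they never use the same input or output channel at a hidden site, and their union is a diagram. The first balance condition holds by construction. The second is the tiling condition. ■

### 3.3 Distribution and Minimal Graph of the Restriction

From now on the visible sites are indexed by $\mathbb Z^2$. We write $y$ for their configuration, and $\ell_s,\kappa_s$ for the label and sign of $y_s$. The value of a balanced diagram is the product of the values of its clusters. The value of a cluster at $s$ depends only on $y_{s+Q_1}$.

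Let $O_s(y)$ be the sum of the values of the clusters at $s$ that contain no closed tower. The empty cluster contributes $1$.

A closed tower has $k$ axis rings, and its numbers of links and elements do not depend on its tile. So the clusters at $s$ that contain the closed tower of tile $\tau$ have total value
$$\zeta(\tau)\lambda(\tau)^k\ \mathbf 1[\ell_s=\bar\tau]\ \kappa_s\,C_s(y).\tag{6}$$
Here $C_s$ depends neither on $\tau$ nor on any label or sign. Up to a factor $\pm1$, it is a power of $\epsilon$ multiplied by one factor $1+\epsilon^{2n-1}\sum_\mu(\pm1)$ for each channel that can still carry a free wire.

The number of clusters at a site is bounded by a constant $K$ computable from $T$ and independent of $k$. A nonempty cluster has at least $n$ links, and $|\zeta\lambda^k|\le2n$. Assume that $\epsilon\le 1/(8K)$. Then $n\epsilon^n\le\epsilon$, and consequently
$$|O_s-1|\le\tfrac14,\qquad 0<2n\,|C_s|\le\tfrac14.\tag{7}$$
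The strict inequality holds because each of the factors above has at most $K$ terms in its sum, and so is positive.

For each patch $P$, in every position, define
$$J_P(y)=W_P(2^k\theta)\ \mathbf 1[\ell\text{ agrees with }P]\ \prod_{s\in P}\frac{\kappa_sC_s(y)}{O_s(y)}.\tag{8}$$
A row of width $m$ contributes at most $2nm\le(2n)^m$ to $|W_P(2^k\theta)|$. By (7),
$$|J_P|\le3^{-|P|}.\tag{9}$$

Call $P$ *active at level $k$* if $W_P(2^k\theta)\ne0$. Let $D_k$ be the supremum of the $\|\cdot\|_\infty$-diameters of the active patches, with $D_k=0$ if there is none.

**Theorem 1** *For every rectangular tile set $T$ one can compute $\epsilon_0>0$ such that the following holds for $0<\epsilon\le\epsilon_0$, $1\le\theta<2$ and $k\ge1$. The weight of $X_\theta$ is regular. Level $k$ has the continuous single-site conditional law*
$$\gamma(y_0\mid y_{\mathbb Z^2\setminus\{0\}})\ \propto\ \phi(y_0)\prod_{s\in Q_1}O_s(y)\prod_{P:\,P\cap Q_1\ne\emptyset}\big(1+J_P(y)\big).\tag{10}$$
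*Any two sites of an active patch are neighbors in the minimal graph, and*
$$D_k\le r_k(X_\theta)\le D_k+2.\tag{11}$$

**Proof.** Choose $\epsilon_0\le1/(8K)$ so small that all factors in (3) are positive and (G1) applies. Consider the field on $[-nL,nL]^2$ with free boundary conditions. Its visible sites are indexed by $Q_L$.

Every free wire contained in the box has its owner in the box. If $s\in Q_{L-1}$, all clusters at $s$ fit in the box. If $s$ is on the boundary, no tower fits. Let $O_s^L$ be the sum defining $O_s$, restricted to the clusters that fit.

By Proposition 3 and (6), the probability of $y$ is proportional to
$$\prod_{s\in Q_L}\phi(y_s)\,O^L_s(y)\ \sum_{\omega}\ \prod_{s\in\operatorname{dom}\omega}\zeta(\omega_s)\lambda(\omega_s)^k\,\mathbf 1[\ell_s=\bar\omega_s]\,\frac{\kappa_sC_s}{O_s},$$
where $\omega$ ranges over the finite tilings by decorated tiles inside $Q_{L-1}$.

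A tiling that contributes is a union of decorated patches agreeing with $\ell$. Distinct patches agreeing with $\ell$ are automatically disjoint, so they can be chosen and decorated independently. By (2), the sum over $\omega$ is exactly
$$\prod_{P\subset Q_{L-1}}\big(1+J_P(y)\big).$$
For $L\geq2$, the conditional law at $0$ in the box is therefore (10), with the last product restricted to $P\subset Q_{L-1}$.

At most $9|P|$ translates of a patch $P$ meet $Q_1$. There is at most one patch of each width $m$, up to translation, and it has at least $m$ sites. By (9), these conditional laws converge uniformly to the positive continuous function (10). By uniqueness, the fields on the boxes converge weakly to $X_\theta$. We may thus pass to the limit in the equations defining the conditional law, which proves (10).

The factor $O_s$ depends only on $y_{s+Q_1}$. The factor $J_P$ depends only on $y_{P+Q_1}$, and it vanishes unless $P$ is active. This gives the upper bound in (11).

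Now let $P$ be an active patch containing $0$ and another site $z$. Choose $y$ whose labels agree with $P$. Then $P$ is the only patch through $0$ that agrees with $\ell$. The sign $\kappa_0$ occurs in (10) only through $O_0$ and $J_P$. With everything else fixed, the odds of $\kappa_0=+1$ against $\kappa_0=-1$ are
$$\frac{O_0^+}{O_0^-}\cdot\frac{1+J_P^+}{1+J_P^-},$$
where the superscript gives the value of $\kappa_0$.

By (7) and (8), the numbers $J_P^+$ and $J_P^-$ are nonzero and have opposite signs. Reversing $\kappa_z$ leaves $O_0^\pm$ unchanged and reverses the signs of both $J_P^\pm$. The second quotient thus moves from one side of $1$ to the other. Hence $\gamma$ depends on $y_z$. Since the continuous version is unique, $0$ and $z$ are neighbors and $r_k\ge\|z\|_\infty$. Translation invariance completes the proof. ■

## 4 Consequences and Applications

Theorem 1 reduces locality at level $k$ to the vanishing of the polynomials $W_P$ at the point $2^k\theta$. We first choose these polynomials so as to obtain a universal family. The characterization and the undecidability results follow. We end with the one-dimensional case.

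### 4.1 A Universal Family

**Theorem 2** *There is a finite state space $\Lambda$ with the following property. For every sufficiently small rational $\epsilon>0$, there is a family $(X_\theta)_{1\le\theta<2}$ of homogeneous Gibbs fields on $\mathbb Z^2$, with states in $\Lambda$, such that:*

1. *The weights are regular, and are rational for rational $\theta$. They are products of site and pair factors on the 8-neighborhood, which tend uniformly to $1$ as $\epsilon\to0$. Only the site factor depends on $\theta$, and it is affine in $\theta$.*

2. *For every lower semicomputable $\rho$, there is a dense set of rational $\theta$ such that, for all $k\ge1$,*
$$r_k(X_\theta)\ge\rho(k)\qquad\text{and}\qquad r_k(X_\theta)<\infty\iff\rho(k)<\infty.$$

3. *Every level $k\geq1$ that is not Markovian has the complete graph as its minimal graph. If $\theta$ is irrational, no level $k\ge1$ is Markovian.*

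**Proof.** For rational $\theta$, let $j(\theta)$ be the exponent of $2$ in its reduced denominator. Each value of $j$ is taken on a dense subset of $[1,2)$.

Every rational $\xi\ge2$ is uniquely of the form $2^k\theta$, with $k\ge1$ and $\theta\in[1,2)$. Put $\rho^*(\xi)=\rho_{j(\theta)}(k)$. This function is lower semicomputable. So there is a Turing machine $E$ that prints a list of rationals in which each $\xi$ occurs exactly $\rho^*(\xi)$ times. We may assume that $E$ completes at most one entry per step, and none at step $1$.

Consider the bounded machine that does the following on $m$ cells.

- It walks to the last cell.
- It simulates $m$ steps of $E$ and records the entry $e(m)$ completed at step $m$, if there is one.
- It announces every pair $(p,q)\in\{1,\dots,m\}^2$, except those with $q/p=e(m)$.
- It halts.

These operations need $O(m)$ cells, so they fit on $m$ cells with a larger alphabet. Let $T$ be the tile set given by Proposition 2, and let $X_\theta$ be the associated field. Part 1 was checked in Section 3.1.

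There is one patch $P_m$ of each width $m\geq2$, and its height is at least $m$. If $\xi=q/p\ge2$ is in lowest terms, then
$$W_{P_m}(\xi)\ne0\iff m<q\ \text{ or }\ e(m)=\xi.\tag{12}$$

Take $\xi=2^k\theta$ with $\theta$ rational. By (12), finitely many of the $P_m$ are active at level $k$ if and only if $\rho^*(\xi)<\infty$. If $0<\rho^*(\xi)<\infty$, the last occurrence of $\xi$ in the list is completed at a step $m\ge\rho^*(\xi)+1$. The patch $P_m$ is then active, and its diameter is at least $\rho^*(\xi)$. Now (11) gives part 2 for $\rho=\rho_{j(\theta)}$.

If $r_k=\infty$, infinitely many $P_m$ are active. Any two sites then lie in a translate of one of them, so the minimal graph is complete. If $\theta$ is irrational, every patch is active at every level. ■

**Corollary 1** *The family of Theorem 2 contains a field with rational weights that is Markovian at every level, and whose radius $r_k$ eventually exceeds every computable function of $k$.*

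**Proof.** Let $\rho(k)$ be one plus the largest output, on input $k$, of those among the first $k$ programs that halt on that input. Put $\rho(k)=0$ if none halts. This function is finite and lower semicomputable, and it eventually exceeds every computable function. Apply Theorem 2. ■

### 4.2 Characterization of the Markovian Levels

**Theorem 3** *Let $d\ge2$ and $B\subset\{1,2,\dots\}$. The following statements are equivalent.*

(a) *$B=\mathcal M(X)$ for a homogeneous Gibbs field on $\mathbb Z^d$ with finite state space and rational weight.*

(b) *$B=\mathcal M(X)$ for a homogeneous Gibbs field on $\mathbb Z^d$ with finite state space and regular real weight.*

(c) *$B$ is a $\Sigma^0_2$ set.*

**Proof.** By Proposition 1, each of (a) and (b) implies (c).

Conversely, write $B=\{k:\rho(k)<\infty\}$ with $\rho$ lower semicomputable. For $d=2$, Theorem 2 gives a field with $\mathcal M(X)=B$ whose weight is both rational and regular.

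For $d>2$, place independent copies of this field on the planes $\mathbb Z^2\times\{z\}$, $z\in\mathbb Z^{d-2}$. Each level is a stack of independent copies of the corresponding planar level, so the radii are unchanged. The weight is still rational, and it is regular for small $\epsilon$ by (G1). ■

Statement (b) does not mention computation. There is a continuum of regular weights, yet they produce only countably many patterns, and we have listed them all.

### 4.3 Deciding Whether Locality Is Preserved

**Corollary 2**

1. *In the family of Theorem 2, with $\epsilon$ fixed, the set of rational $\theta$ for which level $1$ is Markovian is $\Sigma_2^0$-complete. The set of rational $\theta$ for which all levels are Markovian is $\Pi^0_3$-complete.*

2. *Fix $\eta>0$. Consider regular weights on $\mathbb Z^2$, over arbitrary finite state spaces, given by rational site and pair factors on the 8-neighborhood that lie within $\eta$ of $1$. No algorithm separates the following two cases:*
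   - *$r_k\le2$ for every $k\ge1$;*
   - *the minimal graph of level $k$ is complete for every $k\ge1$.*

**Proof.** In part 1, the two sets are $\Sigma_2^0$ and $\Pi_3^0$ by Proposition 1. For hardness, note that a rational $\theta$ with $j(\theta)=j$ can be computed from $j$.

Let $B=\{x:\rho(x)<\infty\}$ be a $\Sigma_2^0$ set. From $x$ we compute an index $j$ of the constant function $k\mapsto\rho(x)$. Level $1$ of the corresponding field is Markovian if and only if $x\in B$.

A $\Pi_3^0$ set has the form $\{x:\forall k\ \rho(x,k)<\infty\}$, with $\rho$ lower semicomputable. We use an index of $k\mapsto\rho(x,k)$ in the same way.

For part 2, let $E$ be any Turing machine. Consider the bounded machine that walks to its last cell and simulates $m$ steps of $E$. It halts if $E$ has halted, and loops otherwise. It never announces, so every patch is active at every level. Take $\theta=1$ and compute a sufficiently small rational $\epsilon$.

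If $E$ never halts, there is no patch, and (11) gives $r_k\le2$ for all $k\geq1$. If $E$ halts, there are patches of arbitrarily large width and height, and all the minimal graphs are complete. An algorithm separating the two cases would solve the halting problem. ■

In particular, the rational models that are Markovian at every level cannot be enumerated, even with an oracle for the halting problem. Neither can those that are not.

### 4.4 The One-Dimensional Case

**Proposition 4** *If $X$ is a homogeneous Gibbs field on $\mathbb Z$, with finite state space and any real weight, then $\mathcal M(X)$ is eventually periodic.*

**Proof.** By (G2), sufficiently long blocks of $X$ form a Markov chain. Let it have $N$ states, transition matrix $\mathsf P$ and stationary row vector $\pi$. Let $\mathsf D_a$ be the diagonal projection on the blocks that begin with $a\in\Lambda$.

Put $\mathsf A_a=\mathsf D_a\mathsf P^n$, and extend this multiplicatively to words. The process $(X_{ns})_s$ gives a word $z$ the probability $p(z)=\pi\mathsf A_z\mathbf 1$. It is a Markov chain of order at most $l$ if and only if
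$$p(uzv)\,p(z)-p(uz)\,p(zv)=0\tag{13}$$
for all words $u,v$ and all words $z$ with $|z|\ge l$.

A finite order is bounded in terms of $N$. This is known [1, 3], and we recall an argument. The left side of (13) equals
$$(\pi\mathsf A_u\otimes\pi)\,(\mathsf A_z\otimes\mathsf A_z)\,\omega_v,\qquad \omega_v=\mathsf A_v\mathbf 1\otimes\mathbf 1-\mathbf 1\otimes\mathsf A_v\mathbf 1.$$
Let $E_l$ be the span of the vectors $(\mathsf A_z\otimes\mathsf A_z)\omega_v$ with $|z|\ge l$. Then $E_{l+1}=\sum_a(\mathsf A_a\otimes\mathsf A_a)E_l\subset E_l$. These spaces are therefore constant from $l=N^2$ on, and the order is finite if and only if it is at most $N^2$.

This condition is a fixed system of polynomial equations in the entries of $\mathsf P^n$. By Hilbert's basis theorem, finitely many of the equations suffice. Each of them states that a linear recurrence sequence vanishes at $n$.

By the Skolem–Mahler–Lech theorem [14], the zeros of such a sequence form the union of a finite set and finitely many arithmetic progressions. So the set of $n$ for which the order is finite is eventually periodic. Since $2^k$ is eventually periodic modulo every integer, (G2) shows that $\mathcal M(X)$ is eventually periodic too. ■

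## 5 Conclusion

In dimension at least two, and for rational or regular weights, the only constraint on the set of Markovian levels of a homogeneous finite-state field is that it be $\Sigma^0_2$. In particular, a loss of locality at one level can be repaired at the next, and this can happen infinitely often. Weak coupling, pair interactions and a small initial neighborhood impose no further constraint. A general criterion for exact locality, of the kind sought in [16], therefore cannot be algorithmic on the infinite lattice. An effective criterion has to use additional structure of the model.

The results have several limits. The state space of the universal family is very large, and its interaction is not isotropic. We do not know which sets occur for binary fields. The radii of its Markovian levels grow with $k$, and we have not determined which sets occur when a common bound is imposed. The upper bound is not proved for arbitrary real weights outside the regular region. We have treated only dyadic subsampling, and only exact locality: by (9), the long-range interactions in our examples are exponentially small.

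## A Bounded Machines and Tile Sets

**Proof of Proposition 2.** The *content* of a cell is its tape symbol, together with the state of the machine if the head is on it. The next content of a cell is a function of its own content and those of its two neighbors, an end marker standing for a missing neighbor.

A tile records such a triple of contents, a *place* (first, inner or last), and three Boolean row attributes (initial, final, announcing). The following restrictions are imposed.

- End markers occur exactly to the left of a first cell and to the right of a last cell.
- In an initial tile, the content is that of the initial configuration at the given place.
- A tile in the first place is final if and only if its content includes a halting state. It is announcing if and only if its content includes an announcing state.

The left side is uncolored exactly in the first place, and the right side exactly in the last place. Otherwise, the color of such a side consists of the three row attributes and the two contents adjacent to that side.

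The bottom side is uncolored exactly for initial tiles. Otherwise its color consists of the place and the content. The top side is uncolored exactly for final tiles. Otherwise its color consists of the place and the next content.

In a finite tiling, every tile lies in a row running from a first place to a last place, along which the attributes are constant. Since places are transmitted vertically, a row that is not initial has a row of the same extent below it. Similarly, a row that is not final has one above it. By finiteness, every patch is a rectangle running from an initial row to a final row.

Its rows are the successive configurations of the machine, and the last one is the first halting configuration. Conversely, each halting run gives such a patch. Determinism gives uniqueness for each width.

For an announcing tile, let $\alpha$ and $\beta$ be the two distinguished bits of its tape symbol. For any other tile, let $\beta=0$, and let $\alpha=1$ exactly in the first place. The rows then contribute the stated factors. ■

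## B Lower Semicomputability of the Radius

**Proof of Proposition 1.**

*Step 1: the radius depends only on the weight.* This is the argument of the first fundamental theorem of [5]. Let $X$ and $X'$ be homogeneous Gibbs fields for the same weight. Their probabilities of any configuration on $Q_L$ differ by a factor at most $\exp O(L^{d-1})$. Summation over the discarded sites preserves this bound. So $X'^{(k)}$ has zero specific relative entropy with respect to $X^{(k)}$.

Suppose that $r_k(X)=R<\infty$. The single-site conditional probabilities of $X^{(k)}$ are positive, being averages of those of $X$. By (G2), $X^{(k)}$ is a homogeneous Gibbs field. By (G3), $X'^{(k)}$ has the same single-site conditional law, so $r_k(X')\le R$. By symmetry the radii agree, and we may write $r_k(w)$.

*Step 2: computable weights.* Treat the cylinder probabilities $p_C\in[0,1]$ as unknowns. Normalization, consistency, translation invariance and the Gibbs property form a computable list of equations, polynomial in these unknowns and in the entries of $w$.

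By martingale convergence, $r_k\le R$ holds if and only if, for all $R'>R$ and all $y$,
$$\Pr(y_{Q_{R'}})\Pr(y_{Q_R\setminus\{0\}})=\Pr(y_{Q_R})\Pr(y_{Q_{R'}\setminus\{0\}}),\tag{14}$$
where the probabilities refer to level $k$. By Step 1, $r_k(w)>R$ if and only if the combined system has no solution.

By compactness, this happens if and only if some finite subsystem has no solution. That means that a sum of squares of polynomials has a positive minimum on a finite-dimensional cube. This minimum can be computed to any precision from approximations of $w$.

Hence "$r_k(w)>R$" is semidecidable, uniformly in $k$, $R$ and a program approximating $w$. This proves the assertion for rational weights.

*Step 3: regular weights.* Let $w^*$ be regular, and let $U$ be an open neighborhood as in Definition 1. Each $p_C$ is a computable function on closed rational boxes in $U$. Indeed, by the argument of Step 2 we can semidecide that a bound $p_C\le q$ or $p_C\ge q$ is incompatible with the Gibbs equations. Uniqueness then yields arbitrarily tight bounds on $p_C(w)$.

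Each partial derivative of $p_C$ is also computable on such a box. One uses difference quotients and a fixed bound on the derivatives of the next order.

Let $\mathcal A$ be the ring generated over $\mathbb Q$ by the functions $p_C$ and all their partial derivatives. Put $I=\{f\in\mathcal A:f(w^*)=0\}$. We use a standard desingularization argument, as in [21].

Choose $f_1,\dots,f_c\in I$ whose gradients at $w^*$ are independent, with $c$ maximal. Split the coordinates as $w=(u,v)$, with $v\in\mathbb R^c$, so that
$$\Delta=\det\frac{\partial(f_1,\dots,f_c)}{\partial v}$$
does not vanish at $w^*=(u^*,v^*)$. Either group of coordinates may be empty.

By the implicit function theorem, there is a closed rational box $U_1\times U_2\subset U$, with $w^*$ in its interior, having the following property. For each $u\in U_1$, the equations $f_1=\dots=f_c=0$ have exactly one solution $v=g(u)$ in $U_2$, and $g$ is analytic.

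For $f\in\mathcal A$, write $\tilde f(u)=f(u,g(u))$, and define
$$\mathcal D_jf=\det\frac{\partial(f_1,\dots,f_c,f)}{\partial(v,u_j)}\in\mathcal A.$$
The Schur complement formula gives $\widetilde{\mathcal D_jf}=\tilde\Delta\,\partial_j\tilde f$. By maximality of $c$, each $\mathcal D_j$ maps $I$ into $I$.

Suppose that $\tilde f\not\equiv0$ for some $f\in I$. Choose such an $f$ for which the order of vanishing of $\tilde f$ at $u^*$ is least. This order is at least $1$, and some $\widetilde{\mathcal D_jf}$ vanishes to a smaller order, a contradiction. Thus $\tilde f\equiv0$ for every $f\in I$.

It follows, using continuity for the converse, that a function $f\in\mathcal A$ vanishes at $w^*$ if and only if it vanishes at $(u,g(u))$ for every rational $u\in U_1$. The difference of the two sides of (14) belongs to $\mathcal A$. Therefore
$$r_k(w^*)=\sup_{u\in U_1\text{ rational}}r_k\big(u,g(u)\big).\tag{15}$$

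Finally, $g(u)$ is computable uniformly in rational $u$. It is the unique zero in $U_2$ of the computable function $\sum_j f_j(u,\cdot)^2$. It can be located by discarding sub-boxes on which this function has a positive minimum. By Step 2, the right side of (15) is lower semicomputable in $k$. ■
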